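\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,url}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\cpx}{\mathbb{C}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oh}{{\otimes h}}
\DeclareMathOperator{\hrank}{hrank}

\begin{document}

\title[Hermitian Ranks of Basis Tensors]
{Hermitian Ranks of Basis Tensors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{15A69}
\keywords{Hermitian tensor, decomposition, rank, basis tensor}

\begin{abstract}
A theorem of Nie and Yang says that an off-diagonal canonical basis
Hermitian tensor has Hermitian rank $2d$, where $d$ is the number of
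positions in which its two labels differ. We give a short proof of this
theorem, for all orders and dimensions. The lower bound follows by applying
one product of linear functionals, which removes two terms in each of the
$d$ modes. The functionals exist by a comparison of traces. No induction and
no reduction to dimension two are needed. The upper bound is an average over
roots of unity. We also include a direct proof of Nie and Yang's criterion
for real Hermitian decomposability.
\end{abstract}

\maketitle

\section{Introduction}

Fix positive integers $m$ and $n_1,\ldots,n_m$, and let $N:=n_1\cdots n_m$.
A {\it label} is a tuple $I=(i_1,\ldots,i_m)$ with $1\le i_k\le n_k$.
A complex tensor $\cH$ of format
$n_1\times\cdots\times n_m\times n_1\times\cdots\times n_m$ has one entry
$\cH_{IJ}$ for each pair of labels. It is {\it Hermitian} if
$\cH_{IJ}=\overline{\cH_{JI}}$ for all $I,J$. Such tensors form a real vector
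space $\cpx^{[n_1,\ldots,n_m]}$. Throughout, we identify $\cH$ with the
$N\times N$ matrix $(\cH_{IJ})$, its {\it Hermitian flattening}, where the
labels are ordered lexicographically. The Hermitian tensor
$u^1\otimes\cdots\otimes u^m\otimes
\overline{u^1}\otimes\cdots\otimes\overline{u^m}$,
for $u^k\in\cpx^{n_k}$, then becomes the Kronecker product
\begin{equation}\label{eq:rankone}
\begin{aligned}
{}[u^1,\ldots,u^m]_\oh
&:= u^1(u^1)^*\boxtimes\cdots\boxtimes u^m(u^m)^*\\
&\phantom{:}=(u^1\boxtimes\cdots\boxtimes u^m)
(u^1\boxtimes\cdots\boxtimes u^m)^*.
\end{aligned}
\end{equation}
A {\it Hermitian decomposition} of $\cH$ is an expression
\begin{equation}\label{eq:HD}
\cH={\sum}_{s=1}^r\lambda_s[u_s^1,\ldots,u_s^m]_\oh,
\qquad \lambda_s\in\re,\quad u_s^k\in\cpx^{n_k},
\end{equation}
and the least possible length $r$ is the {\it Hermitian rank}
$\hrank\cH$. These notions are due to Ni~\cite{Ni19}. For their role in
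quantum separability, see \cite{DNY20,Ni19,NieYang20}. For tensor ranks in
general, see \cite{Land12}.

Let $\E^{IJ}(c)$ be the Hermitian tensor with entry $c$ at $(I,J)$, entry
$\overline c$ at $(J,I)$, and zeros elsewhere. When $I=J$, the scalar $c$
must be real. The canonical basis of $\cpx^{[n_1,\ldots,n_m]}$ consists of
tensors of this kind, with $c=1$ or $c=\sqrt{-1}$. Nie and Yang
\cite[Theorem~2.3]{NieYang20} proved that
\begin{equation}\label{eq:main}
\hrank\E^{IJ}(c)=2d \qquad (I\ne J,\ c\ne0),
\end{equation}
where $d$ is the number of indices $k$ with $i_k\ne j_k$.
The matrix rank of this tensor is only $2$, and the main difficulty is the
lower bound. Their proof first reduces to $n_1=\cdots=n_m=2$ and $d=m$, and
then uses induction on $m$. The inductive step shows that a shorter
decomposition would have at most two directions in each mode. This
configuration is excluded by a contraction and an analysis of the support of
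the resulting tensor. We know of no other proof of \eqref{eq:main} in the
literature.

Removing terms of a decomposition by linear maps is the idea of the classical
substitution method; see \cite{BCS97}. Products of functionals that isolate
one term are also standard. For instance, Lovitz and Petrov
\cite[Section~4]{LovPet23} use them, together with ear decompositions of
matroids, to prove a splitting theorem for product tensors. That theorem is a
general source of lower bounds of this kind, but it is not needed here.
On the side of upper bounds, G\"uhne, Lu, Gao and Pan~\cite{GLGP07} used
equally spaced phases to decompose $\E^{(1\ldots1)(2\ldots2)}(1)$ into local
measurements, in their study of GHZ states.

\medskip\noindent
{\bf Contributions}\,
Section~\ref{sc:basis} gives a self-contained proof of \eqref{eq:main}.
The new part is the lower bound. It rests on the observation that an
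off-diagonal matrix unit is never a complex linear combination of two
Hermitian matrices of trace one. Hence each of the $d$ modes can remove two
unwanted terms, and a decomposition of length $2d-1$ is ruled out by a single
evaluation. The decomposition of length $2d$ is that of Nie and Yang; we only
shorten its verification.

Section~\ref{sc:real} treats their criterion for a real Hermitian tensor to
have a real decomposition \cite[Theorem~3.2]{NieYang20}. The argument there
is standard multilinear algebra, and is included so that both decomposition
theorems have direct proofs in one place. Section~\ref{sc:con} concludes with
a question.

\medskip\noindent
{\bf Notation}\,
The superscripts $^T$ and $^*$ stand for the transpose and the conjugate
transpose, and $\boxtimes$ stands for the Kronecker product. We write $e_i$
for a standard unit vector, whose length is clear from the context, and
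$e_I:=e_{i_1}\boxtimes\cdots\boxtimes e_{i_m}$.

\section{Hermitian decompositions and ranks of basis tensors}
\label{sc:basis}

Fix labels $I\ne J$ and a complex number $c\ne0$. Reordering the modes does
not change Hermitian ranks, so we assume that $i_k\ne j_k$ exactly for
$k=1,\ldots,d$. With $E_k:=e_{i_k}e_{j_k}^T$, we have
\begin{equation}\label{eq:E}
\begin{aligned}
\E^{IJ}(c)&=c\,e_Ie_J^T+\overline c\,e_Je_I^T\\
&=c\,E_1\boxtimes\cdots\boxtimes E_m
+\overline c\,E_1^T\boxtimes\cdots\boxtimes E_m^T.
\end{aligned}
\end{equation}

\subsection{A decomposition of length $2d$}

For $z\in\cpx$, let
\[
v_k(z):=\begin{cases}
c\,e_{i_1}+z\,e_{j_1} & \text{if } k=1,\\
e_{i_k}+z\,e_{j_k} & \text{if } 1<k\le d,\\
e_{i_k} & \text{if } k>d.
\end{cases}
\]
Expanding in powers of $z$ gives
$v_1(z)\boxtimes\cdots\boxtimes v_m(z)=\sum_{p=0}^d z^pw_p$, with
$w_0=c\,e_I$ and $w_d=e_J$. Let $\omega:=\exp(\pi\sqrt{-1}/d)$. Since
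$\omega^d=-1$, the formula \eqref{eq:rankone} yields
\[
\frac1{2d}\sum_{s=1}^{2d}(-1)^s[v_1(\omega^s),\ldots,v_m(\omega^s)]_\oh
=\sum_{p,q=0}^d\Big(\frac1{2d}\sum_{s=1}^{2d}\omega^{s(d+p-q)}\Big)w_pw_q^*.
\]
The average in parentheses is $1$ if $2d$ divides $d+p-q$, that is, if
$(p,q)$ is $(0,d)$ or $(d,0)$. Otherwise it is $0$. The right side is
therefore $w_0w_d^*+w_dw_0^*$, and by \eqref{eq:E},
\begin{equation}\label{eq:decomp}
\E^{IJ}(c)=\frac1{2d}\sum_{s=1}^{2d}(-1)^s
[v_1(\omega^s),\ldots,v_m(\omega^s)]_\oh.
\end{equation}

\subsection{The lower bound}

\begin{lemma}\label{lm:trace}
Let $E=e_ie_j^T$ with $i\ne j$, and let $P,Q$ be Hermitian matrices of trace
one and of the same size as $E$. Then $E$ is not in the complex span of
$\{P,Q\}$, nor in that of $\{P,E^T\}$.
\end{lemma}

\begin{proof}
If $E=aP+bQ$, taking traces gives $b=-a$. Then $E=a(P-Q)$ is a multiple of a
Hermitian matrix, so $|E_{ij}|=|E_{ji}|$, which is false. If $E=aP+bE^T$,
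taking traces gives $a=0$. Then $E=bE^T$, which is also false.
\end{proof}

\begin{proposition}\label{pr:lower}
Let $I\ne J$ and $c\ne0$. Suppose that
\begin{equation}\label{eq:P}
\E^{IJ}(c)={\sum}_{s=1}^r\lambda_s\,P_s^1\boxtimes\cdots\boxtimes P_s^m,
\end{equation}
where $\lambda_s\in\cpx$ and each $P_s^k$ is an $n_k\times n_k$ Hermitian
matrix of trace one. Then $r\ge2d$.
\end{proposition}

\begin{proof}
Suppose $r<2d$. Adding terms with $\lambda_s=0$, we may take $r=2d-1$.
By Lemma~\ref{lm:trace}, there are complex linear functionals $f_k$ on
$\cpx^{n_k\times n_k}$ such that $f_k(E_k)=1$ for $k=1,\ldots,m$, and
\[
f_k(P_{2k-1}^k)=f_k(P_{2k}^k)=0\quad(1\le k<d),\qquad
f_d(P_{2d-1}^d)=f_d(E_d^T)=0.
\]
(For $k>d$, the only requirement is $f_k(E_k)=1$.) Apply to \eqref{eq:P} the
linear functional on $\cpx^{N\times N}$ determined by
\[
X_1\boxtimes\cdots\boxtimes X_m\ \longmapsto\ f_1(X_1)\cdots f_m(X_m).
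\]
By \eqref{eq:E}, the left side is sent to $c$. On the right side, the $s$th
term is annihilated by $f_{\lceil s/2\rceil}$. Hence $c=0$, a contradiction.
\end{proof}

The theorem of Nie and Yang now follows.

\begin{theorem}\label{th:basis}
Let $I,J$ be labels and let $c\ne0$. If $I=J$ and $c$ is real, then
$\hrank\E^{IJ}(c)=1$. If $I$ and $J$ differ in exactly $d\ge1$ positions, then
$\hrank\E^{IJ}(c)=2d$, and \eqref{eq:decomp} is a Hermitian decomposition of
minimum length.
\end{theorem}

\begin{proof}
The first claim holds because
$\E^{II}(c)=c\,[e_{i_1},\ldots,e_{i_m}]_\oh\ne0$. For the second,
\eqref{eq:decomp} has length $2d$. In any Hermitian decomposition
\eqref{eq:HD} of $\E^{IJ}(c)$, we may discard zero terms and scale each
$u_s^k$ to have norm one. Then $P_s^k:=u_s^k(u_s^k)^*$ is Hermitian of trace
one, so $r\ge2d$ by Proposition~\ref{pr:lower}.
\end{proof}

Proposition~\ref{pr:lower} allows complex coefficients and factors of any
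rank. After rescaling, it applies to all Hermitian factors of nonzero trace.
The next example shows that this trace condition cannot be dropped.

\begin{example}
Let $m=d$, $n_1=\cdots=n_m=2$, $I=(1,\ldots,1)$ and $J=(2,\ldots,2)$.
The identity of G\"uhne, Lu, Gao and Pan~\cite{GLGP07} reads
\[
\E^{IJ}(1)=\frac1d\sum_{s=1}^d(-1)^s\,M_s\boxtimes\cdots\boxtimes M_s,
\qquad
M_s:=\begin{pmatrix}0&\omega^{-s}\\ \omega^s&0\end{pmatrix}.
\]
Thus $d$ terms suffice when traceless Hermitian factors are allowed, although
the Hermitian rank is $2d$.
\end{example}

\section{Real Hermitian decompositions}
\label{sc:real}

A Hermitian tensor with real entries is {\it $\re$-Hermitian decomposable} if
it has a decomposition \eqref{eq:HD} in which all vectors $u_s^k$ are real.
Nie and Yang \cite[Theorem~3.2]{NieYang20} characterized such tensors by
induction on $m$. The proof below works directly with the tensor product of
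the spaces of real symmetric matrices, which appears in their dimension count.

\begin{theorem}\label{th:real}
A Hermitian tensor $\A$ with real entries is $\re$-Hermitian decomposable if
and only if $\A_{IJ}=\A_{I'J'}$ whenever $\{i_k,j_k\}=\{i'_k,j'_k\}$ for all
$k=1,\ldots,m$.
\end{theorem}

\begin{proof}
For $a\le b$, let $S_{ab}$ be the matrix with ones at $(a,b)$ and $(b,a)$, and
zeros elsewhere. The product $S_{a_1b_1}\boxtimes\cdots\boxtimes S_{a_mb_m}$
is the indicator of the pairs $(I,J)$ with $\{i_k,j_k\}=\{a_k,b_k\}$ for all
$k$. So the condition says exactly that $\A$ is in the real span of these
products. In each mode, the matrices $S_{ab}$ and the matrices $uu^T$ with $u$
real span the same space, namely that of real symmetric matrices. Since
$\boxtimes$ is multilinear, the products above have the same real span as the
tensors $[u^1,\ldots,u^m]_\oh$ with real $u^k$.
\end{proof}

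\section{Conclusions and future work}
\label{sc:con}

The number $2d$ in Theorem~\ref{th:basis} has a simple explanation.
A decomposition of length $2d-1$ would express $c\,e_Ie_J^T$ through $2d$
other terms, one of which is its own conjugate transpose. The $d$ modes remove
these terms two at a time, while leaving $c\,e_Ie_J^T$ with a nonzero value.

The functionals that do this depend on the decomposition, and we have no
uniform bound on their norms. The argument therefore does not pass to limits,
and it does not answer the following question.

\begin{problem}
For $I\ne J$ and $c\ne0$, what is the Hermitian border rank of $\E^{IJ}(c)$,
that is, the least $r$ for which it is a limit of tensors of Hermitian rank at
most $r$?
\end{problem}

\begin{thebibliography}{9}

\bibitem{BCS97}
{\sc P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi},
{\em Algebraic Complexity Theory},
Springer, Berlin, 1997.

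\bibitem{DNY20}
{\sc M.~Dressler, J.~Nie, and Z.~Yang},
{\em Separability of Hermitian tensors and PSD decompositions},
\url{arXiv:2011.08132}, 2020.

\bibitem{GLGP07}
{\sc O.~G\"uhne, C.-Y.~Lu, W.-B.~Gao, and J.-W.~Pan},
{\em Toolbox for entanglement detection and fidelity estimation},
Phys. Rev. A, 76 (2007), 030305; \url{arXiv:0706.2432}.

\bibitem{Land12}
{\sc J.~M.~Landsberg},
{\em Tensors: Geometry and Applications},
American Mathematical Society, Providence, 2012.

\bibitem{LovPet23}
{\sc B.~Lovitz and F.~Petrov},
{\em A generalization of Kruskal's theorem on tensor decomposition},
Forum Math. Sigma, 11 (2023); \url{arXiv:2103.15633}.

\bibitem{Ni19}
{\sc G.~Ni},
{\em Hermitian tensor and quantum mixed state},
\url{arXiv:1902.02640}, 2019.

\bibitem{NieYang20}
{\sc J.~Nie and Z.~Yang},
{\em Hermitian tensor decompositions},
SIAM J. Matrix Anal. Appl., 41 (2020), pp.~1115--1144;
\url{arXiv:1912.07175}. Theorem numbers refer to the arXiv version.

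\end{thebibliography}

\end{document}
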